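\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\R{\mathbb R}\def\E{\mathbb E}
\def\x{\mathbf x}\def\y{\mathbf y}\def\z{\mathbf z}\def\e{\mathbf e}
\def\uu{\mathbf u}\def\vv{\mathbf v}\def\w{\mathbf w}\def\0{\mathbf 0}
\def\A{\mathbf A}\def\B{\mathbf B}\def\C{\mathbf C}\def\D{\mathbf D}
\def\G{\mathbf G}\def\HH{\mathbf H}\def\I{\mathbf I}\def\LL{\mathbf L}
\def\OO{\mathbf O}\def\Q{\mathbf Q}\def\V{\mathbf V}
\def\gama{\boldsymbol\gamma}\def\Om{\boldsymbol\Omega}
\def\M{\mathcal M}\def\X{\mathcal X}\def\PP{\mathcal P}
\DeclareMathOperator{\spark}{spark}

\title{Multi-Layer Sparse Coding: a Strict Depth Hierarchy\\ for Unique Representations}
\author{Claude}
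\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multi-layer sparse coding model, the zeros of the intermediate representations lower the dimension of a signal, and with it the oracle error. This was established by comparing a deep model with its own effective dictionary, which leaves open whether a shallower model with different, wider dictionaries could do equally well. We show that the answer depends on uniqueness. If signals may have several representations, every model has the same signal set as a two-layer model of polynomial width. If each signal must have exactly one, the hierarchy is strict at every depth. For fixed $k\ge2$ and $\varepsilon\in\{\frac12,\frac14,\frac16,\dots\}$, and for infinitely many $n$, we construct a $k$-layer model of width $O(n^2)$ whose signals span $n$ dimensions. It satisfies the classical coherence condition and has oracle error $O(\sigma^2n^\varepsilon)$ at noise level $\sigma$. Every model with fewer layers and unique representations that contains these signals either has width $\exp(\Omega(n^\varepsilon))$ or has oracle error at least $\sigma^2n/k$ on most of them. Finally, for fixed $k$ and under explicit conditions on the layer sizes, we show that almost every dense $k$-layer model with $d$ degrees of freedom can be reproduced exactly, with fewer layers and unique representations, only at width exponential in $d$.
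\end{abstract}

\section{Introduction}

Sparse models describe signals as members of a union of low-dimensional subspaces. In the synthesis model a signal is a combination of a few atoms, and in the analysis model it is orthogonal to many rows of a fixed operator \cite{EMR,NDEG}. Papyan, Romano and Elad \cite{PRE} introduced a multi-layer version, in which each sparse representation is itself synthesized from a deeper one. They interpreted the forward pass of a neural network as a pursuit for this model. A projection approach and a learning algorithm followed in \cite{SPRE}.

Aberdam, Sulam and Elad \cite{ASE} studied the fully connected form, Multi-Layer Sparse Coding (ML-SC), and explained what the intermediate layers contribute. Each acts as an analysis constraint on the deepest representation. If that representation has $s_k$ non-zeros and the intermediate zeros impose $r$ independent conditions, the signal has $s_k-r$ degrees of freedom. A \emph{holistic} oracle, which uses all the layers, therefore has error proportional to $s_k-r$ rather than $s_k$.

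This compares a deep model with one particular shallow model, obtained by multiplying its dictionaries together. It does not show that depth is needed. The same signals might fit a model with fewer layers, redesigned dictionaries, unique representations and an equally small error. Later work treats pursuit, stability and learning for a given architecture \cite{SABE,Ba,LFZ}. To our knowledge, no published result excludes such a replacement, even for three layers against two.

We compare depths while leaving the dictionaries of the shallower model completely free. Call a model \emph{identifiable} if each of its signals has exactly one set of representations. This property is necessary for exact recovery of the representations by any method. We prove three results.
\begin{enumerate}
\item \emph{Without identifiability, two layers suffice.} Every ML-SC signal set is the signal set of a two-layer model of polynomial width (Theorem~\ref{th:collapse}).
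\item \emph{With identifiability, each additional layer helps.} For every fixed $k$ we construct signal classes for which we determine the best oracle error on typical signals, exactly, at each depth $2\le j\le k$. The optimum is over all identifiable models that contain the class and whose width is below an exponential in the sparsity level. The last layer alone reduces the error from at least $\sigma^2n/k$ to $O(\sigma^2n^\varepsilon)$ (Theorem~\ref{th:main}). This is our main result.
\item \emph{The need for depth is generic.} Under conditions on the layer sizes, and for almost all dense dictionaries, an identifiable model with fewer layers and the same signal set has width exponential in $s_k-r$, for fixed $k$ (Theorem~\ref{th:generic}).
\end{enumerate}

Depth separations are known for ReLU networks \cite{ES,Tel,Saf}, and for almost all parameters of certain arithmetic circuits \cite{CSS}. They concern computed functions and do not transfer to ML-SC, where the maps between layers are linear and a layer contributes only a cardinality constraint. Our argument has two steps. First, identifiability forces the representations in any competing model to depend linearly on the true coefficients. Second, a combinatorial lemma shows that one cardinality constraint cannot enforce several independent sparsity budgets, even loosely, unless it counts exponentially many entries.

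The paper is organized as follows. Section~\ref{sec:background} reviews the model and its oracle estimator. Section~\ref{sec:collapse} reduces every signal set to two layers. Section~\ref{sec:unique} develops the consequences of uniqueness, which Section~\ref{sec:oracle} applies to the oracle error and Section~\ref{sec:generic} to generic dictionaries. Section~\ref{sec:conclusions} concludes. The longer proofs are in the appendices.

\subsection{Notations}
Bold lower and upper case letters stand for vectors and matrices. We write $\Sigma_s$ for the vectors with at most $s$ non-zeros and $\R^S$ for the vectors supported in $S$. Kronecker products are denoted by $\otimes$. We repeatedly use the fact that a real subspace contained in a finite union of subspaces is contained in one of them.

\section{Multi-Layer Sparse Modeling Background}\label{sec:background}

\subsection{Model Definition}

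\begin{definition}[ML-SC model \cite{ASE}]
A model $\M$ with $k$ layers consists of dictionaries $\D_i\in\R^{m_{i-1}\times m_i}$ and integers $0\le s_i\le m_i$, for $1\le i\le k$. Its \emph{signal set} $\X(\M)$ consists of the vectors $\x=\gama_0$ for which there exist $\gama_1,\dots,\gama_k$ with
\[
\gama_{i-1}=\D_i\gama_i,\qquad \|\gama_i\|_0\le s_i\qquad(1\le i\le k).
\]
Its \emph{width} is $\max_{1\le i\le k}m_i$.
\end{definition}

We call the deepest vector $\gama=\gama_k$ the \emph{code}. It determines the signal and all the representations:
\[
\x=\D_{(k)}\gama,\quad \D_{(k)}=\D_1\cdots\D_k,\qquad
\gama_i=\Om_i\gama,\quad \Om_i=\D_{i+1}\cdots\D_k,\quad\Om_k=\I .
\]
A code is \emph{feasible} if $\Om_i\gama$ has at least $\ell_i=m_i-s_i$ zeros for every $i$. This is the synthesis-analysis reading of \cite{ASE}. The feasible codes form a finite union of subspaces.

\subsection{Uniqueness}

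\begin{definition}
A model is \emph{identifiable} if every $\x\in\X(\M)$ has exactly one feasible code.
\end{definition}

Let $\spark(\D)$ be the smallest number of linearly dependent atoms of $\D$, and let $\mu(\D)$ be the largest absolute inner product of two distinct normalized atoms. The map $\D$ is injective on $\Sigma_s$ when $2s<\spark(\D)$. The standard sufficient condition for identifiability \cite{PRE,ASE} is
\begin{equation}\label{eq:coherence}
s_i<\frac12\Big(1+\frac1{\mu(\D_i)}\Big)\qquad(1\le i\le k).
\end{equation}
For unit-norm atoms it also guarantees that Basis Pursuit, applied layer by layer, recovers all the representations of a noiseless signal \cite{DE}. The deep models of Theorem~\ref{th:main} satisfy \eqref{eq:coherence}. Our lower bounds require only identifiability of the competing model.

\subsection{The Holistic Oracle}

Let $\M$ be identifiable and $\x\in\X(\M)$. Let $F(\x)$ be the subspace of codes whose representations vanish wherever those of $\x$ do, and put
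\[
d_\M(\x)=\dim F(\x).
\]
This is the quantity $s_k-r$ of \cite{ASE}. Every code in $F(\x)$ is feasible, so $\D_{(k)}$ is injective on $F(\x)$. Given $\y=\x+\e$ with $\e\sim\mathcal N(\0,\sigma^2\I)$, the holistic oracle projects $\y$ onto $\D_{(k)}F(\x)$. Its error is
\begin{equation}\label{eq:oracle}
\E\|\hat\x-\x\|_2^2=\sigma^2d_\M(\x).
\end{equation}
In \cite{ASE} the error is stated for the representations, up to restricted isometry constants. We measure it on the signal so that different models can be compared.

\section{The Signal Space: Two Layers Suffice}\label{sec:collapse}

One layer cannot replace two. A two-layer model can consist of exponentially many lines, and a single-layer model with that signal set needs an atom for each line; compare \cite{EMR}. Beyond two layers there is no further gap of this kind.

\begin{theorem}\label{th:collapse}
Let $\M$ be any model, and let $\bar m=m_1+\dots+m_k$. There is a two-layer model of width at most $4\bar m^3$, not necessarily identifiable, whose signal set is $\X(\M)$.
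\end{theorem}

The proof records the positions of the zeros by multiplying the whole code by binary selectors, in the manner of Sherali and Adams \cite{SA}.

\begin{proof}
First observe that one cardinality constraint can count non-zero \emph{blocks}. Suppose the blocks have length $p$ and we wish to allow $E$ of them to be non-zero. Let $\V$ be an $M\times p$ Vandermonde matrix with distinct nodes, where $M=(E+1)p$. It sends a non-zero block to a vector with between $M-p+1$ and $M$ non-zeros. Since $(E+1)(M-p+1)>EM$, at most $E$ blocks are non-zero if and only if their images have at most $EM$ non-zeros in total.

Let $\boldsymbol\omega_1,\dots,\boldsymbol\omega_{\bar m}$ be the rows of all the $\Om_i$, and let $H_i$ index those of $\Om_i$. Let $\mathcal W$ be the linear space of tuples $(\gama,\uu_1,\dots,\uu_{\bar m})$ of vectors in $\R^{m_k}$ such that
\[
\langle\boldsymbol\omega_h,\uu_h\rangle=0\quad\text{for all }h,\qquad
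\sum_{h\in H_i}\uu_h=\ell_i\gama\quad\text{for all }i .
\]
Associate with a tuple the $2\bar m$ blocks $\uu_h$ and $\gama-\uu_h$, and allow $\bar m$ of them to be non-zero.

Suppose a tuple in $\mathcal W$ meets this requirement and $\gama\ne\0$. Each pair of blocks has a non-zero member, hence exactly one, so $\uu_h\in\{\0,\gama\}$ for all $h$. The second set of equations forces $\uu_h=\gama$ for exactly $\ell_i$ indices in $H_i$. The first set shows that $\Om_i\gama$ vanishes at these indices. Thus $\gama$ is feasible, as is $\gama=\0$. Conversely, any feasible $\gama$ extends to such a tuple by selecting $\ell_i$ of its zeros in each layer.

Take $p=m_k$ and $E=\bar m$. Let $\D_2'$ map the coordinates of a tuple, in a basis of $\mathcal W$, to its $2\bar m$ blocks encoded by $\V$. Let $\D_1'$ recover $\gama$ from the sum of the first pair of encoded blocks and return $\D_{(k)}\gama$. Set $s_1'=\bar mM$ and $s_2'=\dim\mathcal W$. This model has signal set $\X(\M)$ and width $2\bar m(\bar m+1)m_k\le4\bar m^3$.
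\end{proof}

This construction gives up uniqueness. For instance, a code with surplus zeros admits several selections. We next show that the loss is unavoidable.

\section{What Uniqueness Forces}\label{sec:unique}

\subsection{Linearity of the Representations}

Consider a model $\M$ with $j$ layers and a linear map $\LL$ from $\R^V$ to its codes, where $V$ is a finite set. The \emph{tests} of layer $i$ are the supports of the $m_i$ rows of $\Om_i\LL$, counted with multiplicity. For $S\subseteq V$, let
\[
Z_i(S)=\text{the number of tests of layer $i$ that are disjoint from }S .
\]
We say that $S$ \emph{passes} if $Z_i(S)\ge\ell_i$ for all $i$. Subsets of a passing set also pass.

For every $\z\in\R^S$, the vector $\Om_i\LL\z$ vanishes at the tests disjoint from $S$. For almost every such $\z$ it vanishes nowhere else. Therefore
\begin{equation}\label{eq:pass}
S\text{ passes}\iff \LL\z\text{ is feasible for every }\z\in\R^S .
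\end{equation}

\begin{lemma}\label{lem:lift}
Let $\M$ be identifiable with $j$ layers, and let $\A$ be a matrix with columns indexed by $V$. Let $\Delta$ be a family of sets with union $V$ such that $\A\R^S\subseteq\X(\M)$ for every $S\in\Delta$. Then there is a linear map $\LL$ with $\D_{(j)}\LL=\A$ for which every $S\in\Delta$ passes.
\end{lemma}

\begin{proof}
Let each column of $\LL$ be the feasible code of the corresponding column of $\A$. Fix $S\in\Delta$. The subspace $\A\R^S$ lies in a finite union of subspaces $\D_{(j)}F$, where each $F$ is a subspace of feasible codes. Hence it lies in one of them. By uniqueness, the columns of $\LL$ indexed by $S$ belong to that $F$. So does their span, and \eqref{eq:pass} applies.
\end{proof}

\subsection{The Splitting Lemma}

We can now set the dictionaries aside and work with the tests. Say that a set $V_a\subseteq V$ \emph{splits} if there is $U\subseteq V_a$ such that both $U$ and $V_a\setminus U$ pass.

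\begin{lemma}[Splitting]\label{lem:split}
Consider $j$ layers, each with at most $m$ tests and an integer threshold $\ell_i$. Let $V_1,\dots,V_K\subseteq V$ be disjoint and non-empty. Let $g\ge2$, $s$ and $t_1,\dots,t_K\ge s$ be integers such that $0.9|V_a|\le gt_a$ for all $a$ and
\begin{equation}\label{eq:width}
s\ge1200\,j\ln(2j)\ln(2m).
\end{equation}
Suppose that every $S\subseteq\bigcup_aV_a$ with $|S\cap V_a|\le t_a$ for all $a$ passes. Then all but at most $j(g-1)$ of the sets $V_a$ split.
\end{lemma}

When $g=2$, each layer can keep only one of the sets from splitting. This matters for uniqueness because splitting the support of a null vector of $\A$ produces two feasible codes for one signal, which must then coincide.

The lemma is in the spirit of the theorem of Minsky and Papert that a conjunction of two majorities is not a perceptron of bounded order \cite{MP}. Here several layers may share the work of rejecting sets, and we must find two complementary sets that all of them accept. The proof is in Appendix~\ref{app:split}.

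\section{The Oracle Error as a Function of Depth}\label{sec:oracle}

\subsection{Independently Sparse Patches}

Consider signals made of $K$ non-overlapping patches, each sparse in a dictionary $\B\in\R^{n_0\times N}$:
\[
\PP=\{(\B\z_1,\dots,\B\z_K):\ \|\z_a\|_0\le s\text{ for all }a\}.
\]
The coefficients are sparse in levels in the sense of \cite{AHPR}. A model \emph{contains} $\PP$ if its signal set includes $\PP\times\{\0\}$, where any number of zero coordinates, possibly none, may be appended. A \emph{random signal} of $\PP$ has independent, uniformly chosen supports of size $s$ and independent standard Gaussian coefficients. Put
\[
d(\rho)=\rho s+(K-\rho)n_0 .
\]
This is the dimension obtained by exploiting sparsity in $\rho$ patches and leaving the others unconstrained.

\begin{theorem}\label{th:patch}
Let $\B$ have unit-norm atoms and rank $n_0<N$, and let $1\le s<\spark(\B)/2$. Suppose that the null space of $\B$ is spanned by vectors with at most $q$ non-zeros, and that every non-zero vector in its row space has at least $\delta N$ non-zeros. Put $g=\lceil0.9q/s\rceil$.
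\begin{enumerate}
\item[(i)] Let $\M$ be any identifiable model that contains $\PP$, with $j$ layers and width $m$ satisfying \eqref{eq:width}. With probability at least $1-Kjm\,e^{-\delta s}$, a random signal of $\PP$ has
\[
d_\M(\x)\ge d\big(\min\{K,j(g-1)\}\big).
\]
\item[(ii)] Let $j\ge2$ and $h\ge1$ be integers with $2hs<\spark(\B)$ and $jh\le K$. There is an identifiable $j$-layer model of width $O(K^2N^2)$ that contains $\PP$ and has $d_\M(\x)\le d(jh)$ for all its signals. If $2(hs+1)\mu(\B)\le1$, it also satisfies \eqref{eq:coherence}. If $h=1$ and $j=K$, its signal set is exactly $\PP\times\{\0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is a construction, given in Appendix~\ref{app:model}. We prove (i). Note that $g\ge2$, since $q\ge\spark(\B)>2s$.

Let $\A$ be $\I_K\otimes\B$ with the required zero rows appended. Lemma~\ref{lem:lift} gives a map $\LL$ for which every support with at most $s$ elements per patch passes. Call a patch \emph{resolved} if $\LL$ does not vanish identically on the copy of $\ker\B$ in that patch. Let $\rho$ be the number of resolved patches.

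\emph{Few patches are resolved.} In each resolved patch $a$, choose a null vector $\vv_a$ with at most $q$ non-zeros and $\LL\vv_a\ne\0$. Let $V_a$ be its support. If $V_a$ split, we could write $\vv_a=\z-\z'$ with $\z$ and $\z'$ supported on passing sets. By \eqref{eq:pass}, $\LL\z$ and $\LL\z'$ would be distinct feasible codes of the signal $\A\z=\A\z'$. Hence no $V_a$ splits. Lemma~\ref{lem:split}, with $t_a=s$, gives $\rho\le j(g-1)$.

\emph{The oracle leaves the other patches unconstrained.} Restrict a row of $\Om_i\LL$ to an unresolved patch. The restriction annihilates $\ker\B$, so it lies in the row space of $\B$. It is therefore zero or has at least $\delta N$ non-zeros. In the latter case a random support misses it with probability at most $(1-\delta)^s\le e^{-\delta s}$.

Let $\x=\A\z$ be a random signal with support $S$. Its code is $\LL\z$, and almost surely its zeros are exactly at the tests disjoint from $S$. Let $S^+$ be $S$ together with all coordinates of the unresolved patches. By a union bound over the tests and patches, with probability at least $1-Kjm\,e^{-\delta s}$ every test disjoint from $S$ is also disjoint from $S^+$. In that case $\LL\R^{S^+}\subseteq F(\x)$, and
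\[
d_\M(\x)\ge\dim\A\R^{S^+}=d(\rho).
\]
Since $s\le n_0$, the function $d(\cdot)$ is non-increasing, and (i) follows.
\end{proof}

For example, a normalized Gaussian dictionary with $N=2n_0$ almost surely allows $q=\spark(\B)=n_0+1$ and $\delta=1/2$. Within the range of the theorem, each layer can then take care of $\lfloor n_0/(2s)\rfloor$ patches, and no design achieves more than $0.9(n_0+1)/s$ patches per layer.

\subsection{The Depth Hierarchy}

The two bounds of Theorem~\ref{th:patch} coincide when $g=2$ and $h=1$. To obtain a large gain in this case, we need a dictionary whose spark is small compared with its rank. To satisfy \eqref{eq:coherence}, we also need its coherence to be nearly as small as that spark permits. The next lemma, proved in Appendix~\ref{app:dictionary}, supplies one.

\begin{lemma}\label{lem:dictionary}
Let $q\ge11$ be prime and let $b\ge1$ be an integer. There is a dictionary $\B$ of full row rank $n_0=((q^2-1)/2)^b$, with $N=q^{2b}$ unit-norm atoms and $\mu(\B)\le1/(q-2)$. Its null space is spanned by vectors with $q$ non-zeros, and every non-zero vector in its row space has at least $5^{-b}N$ non-zeros.
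\end{lemma}

\begin{theorem}[Depth hierarchy]\label{th:main}
Fix integers $k\ge2$ and $b\ge1$. There is $c=c(k,b)>0$ such that the following holds for all sufficiently large primes $q$. Let $\PP$ consist of $k$ patches, with $\B$ from Lemma~\ref{lem:dictionary} and $s=\lceil0.45q\rceil$.
\begin{enumerate}
\item[(i)] For $1\le j\le k$, every identifiable $j$-layer model of width at most $e^{cq}$ that contains $\PP$ has oracle error at least
\begin{equation}\label{eq:curve}
\sigma^2\big(js+(k-j)n_0\big)
\end{equation}
on a random signal of $\PP$, with probability at least $1-e^{-cq}$.
\item[(ii)] For $2\le j\le k$, some $j$-layer model of width $O(k^2N^2)$ contains $\PP$, satisfies \eqref{eq:coherence}, and has oracle error at most \eqref{eq:curve} on every signal. For $j=k$, its signal set is exactly $\PP\times\{\0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $q\ge61$ we have $2(s+1)\le0.9q+4\le q-2$. Thus $2(s+1)\mu(\B)\le1$, and $2s<1+1/\mu(\B)\le\spark(\B)$ by \cite{DE}. Also $\lceil0.9q/s\rceil=2$. Apply Theorem~\ref{th:patch} with $K=k$, $g=2$, $h=1$ and $\delta=5^{-b}$, and use \eqref{eq:oracle}. If $c$ is small enough and $q$ large enough, then $m\le e^{cq}$ implies both \eqref{eq:width} and $k^2m\,e^{-\delta s}\le e^{-cq}$.
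\end{proof}

The class $\PP$ spans $n=kn_0$ dimensions, and $q=\Theta(n^\varepsilon)$ with $\varepsilon=1/(2b)$. So $k$ layers of width $O(n^2)$ give error $O(\sigma^2n^\varepsilon)$. With fewer layers, the error on most signals exceeds $\sigma^2n/k$ unless the width is $\exp(\Omega(n^\varepsilon))$.

Two comments are in order. First, the theorem concerns achieving uniqueness and low dimension \emph{together}. Either is easy alone: the identity dictionary gives uniqueness, and $\I_k\otimes\B$ with sparsity $ks$ gives low dimension.

Second, for fixed $k$ and $b$, the exponent in the width is optimal up to a factor $O(\log q)$. For each of the $E=\binom Ns^k$ maximal supports $S$, form the block consisting of the entries of $\z$ outside $S$. Allow at most $E-1$ non-zero blocks, using the counting device of Theorem~\ref{th:collapse}. The blocks determine $\z$ linearly, so this is an identifiable two-layer model with code $\z$, signal set $\PP$ and width $\exp(O(q\log q))$.

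\section{Generic Dictionaries}\label{sec:generic}

The preceding models were designed. We now turn to dense dictionaries drawn from a continuous distribution, the setting that motivated the holistic approach. For a given architecture, put
\[
d_a=m_a-\sum_{i=1}^a\ell_i\quad(0\le a\le k),\qquad d=d_k=s_k-\sum_{i<k}\ell_i .
\]
Thus $d$ is the count $s_k-r$ given in \cite{ASE} for random dictionaries, and $d_a$ is the same count for the first $a$ layers.

\begin{theorem}\label{th:generic}
Let $k\ge2$ and $d\ge1$. Assume that $d_a>2d$ for $0\le a<k$ and that $\ell_i>\lceil d/k\rceil$ for $1\le i\le k$. For Lebesgue-almost every $(\D_1,\dots,\D_k)$, the model $\M$ is identifiable, and every identifiable model with fewer than $k$ layers and signal set $\X(\M)$ has width
\[
m>\frac12\exp\Big(\frac{\lfloor d/k\rfloor}{1200\,k\ln(2k)}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:generic}. As an example, take $m_i=(i+1)n$, $\ell_i=n$ for $i<k$, and $\ell_k=2n-\lfloor n/3\rfloor$. All the dictionaries are overcomplete and $d=\lfloor n/3\rfloor$. For fixed $k$, removing even one layer while keeping the signal set and uniqueness requires width $e^{\Omega(n)}$. By Theorem~\ref{th:collapse}, two layers of width $O(n^3)$ suffice if uniqueness is abandoned.

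\section{Conclusions}\label{sec:conclusions}

The synthesis-analysis interpretation of \cite{ASE} treats each layer as one constraint on a common code. We have studied when these constraints can be merged. For describing a set of signals, they can always be merged into two layers at polynomial cost. If representations must remain unique, removing a single layer can force exponential width or a polynomially larger oracle error, and this happens at every depth.

Our lower bounds have three restrictions. They assume exact containment of the signal class, and we do not treat models that only approximate it. For generic dictionaries we prove that the signal set cannot be reproduced exactly, but we do not prove a gap in oracle error. Finally, each layer here has one global sparsity budget. A convolutional layer with an $\ell_{0,\infty}$ constraint \cite{PRE} has a budget at every location, so that setting requires a separate analysis.

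\appendix

\section{Proof of the Splitting Lemma}\label{app:split}

We first set aside at most $j(g-1)$ of the sets $V_a$. For each remaining set, we show that a random half passes in expectation, with some slack. We then reweight the random half so that it and its complement pass simultaneously. Reweighting by a high moment of a count, viewed as planting the objects counted, is a device from the study of upper tails \cite{HMS}.

\begin{proof}[Proof of Lemma~\ref{lem:split}]
\emph{Step 1: each layer guards at most $g-1$ sets.}
Say that layer $i$ \emph{guards} $V_a$ if there is a random set $S_a\subseteq V_a$, always of size at most $t_a$, such that
\[
\sum_T\pi_a(T)^g<\ell_i,\qquad\text{where }\pi_a(T)=\Pr(S_a\cap T=\emptyset).
\]
The sum runs over the tests of layer $i$. Suppose that layer $i$ guards $g$ of the sets, say $V_1,\dots,V_g$. Draw $S_1,\dots,S_g$ independently. Their union always passes, so the inequality of arithmetic and geometric means gives
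\[
\ell_i\le\E Z_i(S_1\cup\dots\cup S_g)=\sum_T\prod_{a=1}^g\pi_a(T)
\le\frac1g\sum_{a=1}^g\sum_T\pi_a(T)^g<\ell_i ,
\]
a contradiction. It therefore suffices to show that a set $V_a$ guarded by no layer splits. Fix such a set, and replace every test by its intersection with $V_a$.

\emph{Step 2: an expectation bound with slack.}
Let $\ell_i'$ be $\ell_i$ minus the number of empty tests of layer $i$. A layer with $\ell_i'\le0$ accepts every subset of $V_a$, and we discard it. If no layer remains, we are done. Every remaining layer has $\ell_i'\ge1$.

Let $W\subseteq V_a$ with $|W|\le s/9$. Form $S_a$ from $W$ and $t'=\lceil8t_a/9\rceil$ independent uniform elements of $V_a$. Then $|S_a|\le t_a$ and $gt'\ge0.8|V_a|$. A test that meets $W$ has $\pi_a(T)=0$. Every other test has
\[
\pi_a(T)^g=\big(1-|T|/|V_a|\big)^{gt'}\le e^{-0.8|T|}.
\]
Since layer $i$ does not guard $V_a$,
\[
\sum_{T\ne\emptyset,\ T\cap W=\emptyset}e^{-0.8|T|}\ge\ell_i' .
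\]
Put $\tau=1.25\ln(200m)$, and let $\mathcal T_i$ be the collection of tests of layer $i$ with $1\le|T|\le\tau$. The larger tests contribute at most $me^{-0.8\tau}=1/200\le\ell_i'/200$ to the sum. For non-empty $T$ we have $2^{-|T|}\ge1.11\,e^{-0.8|T|}$, because $e^{0.8}/2>1.11$. As $1.11\cdot0.995>1.1$, we obtain
\begin{equation}\label{eq:slack}
\sum_{T\in\mathcal T_i,\ T\cap W=\emptyset}2^{-|T|}\ge1.1\,\ell_i'
\qquad\text{whenever }|W|\le s/9 .
\end{equation}

\emph{Step 3: planting tests on both sides.}
Let $\kappa=\lceil11\ln(2j)\rceil$. We have $\kappa\le13\ln(2j)$ and $\tau\le10\ln(2m)$. Together with \eqref{eq:width} and $11\ln1.1>1$, this gives
\begin{equation}\label{eq:kappa}
j\kappa\tau\le s/9,\qquad 2j\cdot1.1^{-\kappa}<1 .
\end{equation}
A \emph{configuration} consists of a set $U\subseteq V_a$ and, for each remaining layer $i$, two ordered lists of $\kappa$ members of $\mathcal T_i$, with repetitions allowed. The tests in the first list must be disjoint from $U$. Those in the second must be contained in $U$.

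Configurations exist. Indeed, each $\mathcal T_i$ is non-empty by \eqref{eq:slack}. Choose the second lists arbitrarily and let $U$ be the union of their tests. Then $|U|\le s/9$, so \eqref{eq:slack} supplies tests for the first lists.

Choose a configuration uniformly at random. Let $Y_i(U)$ be the number of members of $\mathcal T_i$ disjoint from $U$. Fix $i$, and condition on all the lists except the first list of layer $i$. These lists require $W\subseteq U$ and $U\cap W'=\emptyset$ for certain disjoint sets $W,W'$, with $|W|\le j\kappa\tau\le s/9$. Let $\nu$ be the uniform distribution on the sets $U$ that meet these two requirements.

Each such $U$ has $Y_i(U)^\kappa$ choices for the remaining list. The conditional law of $U$ therefore has density $Y_i^\kappa/\E_\nu Y_i^\kappa$ with respect to $\nu$. By \eqref{eq:slack},
\[
\E_\nu Y_i=\sum_{T\in\mathcal T_i,\ T\cap W=\emptyset}2^{-|T\setminus W'|}\ge1.1\,\ell_i' .
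\]
By Jensen's inequality, the conditional probability that $Y_i(U)<\ell_i'$ is at most
\[
\frac{(\ell_i')^\kappa}{\E_\nu Y_i^\kappa}\le\frac{(\ell_i')^\kappa}{(\E_\nu Y_i)^\kappa}\le1.1^{-\kappa}.
\]
The same bound holds without the conditioning.

Complementing $U$ and exchanging the two lists of every layer is a bijection of the configurations. Hence the bound also holds for the event $Y_i(V_a\setminus U)<\ell_i'$. By \eqref{eq:kappa}, with positive probability none of these at most $2j$ events occurs. Then both $U$ and $V_a\setminus U$ pass.
\end{proof}

\section{The Constructions}

\subsection{The Deep Model}\label{app:model}

\begin{proof}[Proof of Theorem~\ref{th:patch}(ii)]
Each layer will handle a group of $h$ patches. It repeats their coefficients so often that they dominate its count of non-zeros. Put
\[
\A=\I_h\otimes\B,\qquad R=KN+1,\qquad M=(R-1)hN,\qquad s'=R(hs+1)-1 .
\]
The matrix $\A$ has the same spark and coherence as $\B$. For $\z_1,\dots,\z_j\in\R^{hN}$ and $\w\in\R^{(K-jh)n_0}$, write
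\[
\uu_i=(\z_1,\dots,\z_i,\A\z_{i+1},\dots,\A\z_j,\w),\qquad0\le i\le j .
\]
Each $\uu_i$ has fewer than $R$ coordinates. Let $\G$ have orthonormal columns spanning the range of an $(M+s')\times M$ Vandermonde matrix with distinct nodes. Then $\|\G\e\|_0>s'$ for every $\e\ne\0$.

Layer $j$ uses coordinates $(\uu_j,\e)$ with $\e\in\R^M$. Each layer $0\le i<j$ uses coordinates $(\uu_i,\e,\e')$ with $\e'\in\R^{M+s'}$. Define the linear maps
\[
\C_j(\uu_j,\e)=(\uu_{j-1},\0,\G\e),\qquad
\C_i(\uu_i,\e,\e')=(\uu_{i-1},\e,\e')\quad(1\le i<j).
\]
In both cases, $\C_i^T\C_i$ equals $\A^T\A$ on the block $\z_i$ and the identity elsewhere.

Let $\Q$ be an $R\times R$ orthogonal matrix with first column $\mathbf 1/\sqrt R$. For $i\ge1$, let $\OO_i$ apply $\Q\otimes\I_{hN}$ to $(\z_i,\e)$ and fix the other coordinates. Let $\OO_0=\I$. The model is
\[
\D_i=\OO_{i-1}\C_i\OO_i^T,\qquad s_i=s' .
\]
Its width is $O(K^2N^2)$.

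Write a code as $\gama=\OO_j(\uu_j,\e)$. Then $\gama_i=\OO_i(\uu_i,\0,\G\e)$ for $i<j$. If $\e\ne\0$, the constraint of layer $j-1\ge1$ fails. If $\e=\0$, then each $\gama_i$ with $i\ge1$ contains $R$ copies of $\z_i/\sqrt R$ and fewer than $R$ other non-zeros. So $\|\gama_i\|_0\le s'$ if and only if $\|\z_i\|_0\le hs$. The signal set is therefore
\[
(\A\Sigma_{hs})^j\times\R^{(K-jh)n_0}\times\{\0\}.
\]
It contains $\PP\times\{\0\}$, with equality when $h=1$ and $j=K$. Its subspaces have dimension at most $d(jh)$. Since $2hs<\spark(\A)$, the signal determines every $\z_i$, and the model is identifiable.

Finally, $\D_i^T\D_i$ equals $\I+R^{-1}\mathbf 1\mathbf 1^T\otimes(\A^T\A-\I)$ on the repeated block and the identity elsewhere. Thus the atoms have unit norm and $\mu(\D_i)=\mu(\B)/R$. If $2(hs+1)\mu(\B)\le1$, then $s'<R(hs+1)\le1/(2\mu(\D_i))$, which gives \eqref{eq:coherence}.
\end{proof}

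\subsection{The Patch Dictionary}\label{app:dictionary}

We start from the finite Radon transform \cite{MF} with half of its directions missing. Lines in the missing directions are sparse null vectors, much like the Dirac combs of \cite{DS}. A small generic perturbation keeps these null vectors sparse and removes the sparse vectors from the row space.

\begin{proof}[Proof of Lemma~\ref{lem:dictionary}]
First let $b=1$, and index the coordinates by the points of the plane $\mathbb F_q^2$. Select $t=(q+1)/2$ of its $q+1$ directions. Keep all the lines in the first selected direction. In the other selected directions, keep the lines that miss the origin. Let $\HH_0$ be the incidence matrix whose rows are these $t(q-1)+1$ lines.

For a direction $\theta$, let $E_\theta$ be the space of mean-zero functions that are constant on the lines of that direction. It has dimension $q-1$. Two non-parallel lines meet in exactly one point, so the spaces $E_\theta$ are mutually orthogonal. Together with the constants they span $\R^{q^2}$. The projector onto $E_\theta$ has entry $1/q-1/q^2$ at pairs of points on a common line of direction $\theta$, and $-1/q^2$ elsewhere.

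The rows of $\HH_0$ span the constants and the selected spaces $E_\theta$, so they are independent. The projector onto $\ker\HH_0$ is the sum of the projectors for the other $t$ directions. It has rank $t(q-1)=(q^2-1)/2$. Its diagonal entries are $t(q-1)/q^2$, and its off-diagonal entries are $(q-t)/q^2$ or $-t/q^2$. The latter are at most $1/(q-1)$ times the diagonal in absolute value.

Replace the ones in $\HH_0$ by algebraically independent numbers close to $1$, and call the result $\HH$. Take a matrix whose rows are an orthonormal basis of $\ker\HH$, and normalize its columns to obtain $\B$. Since $\HH_0$ has full row rank, the projector onto the kernel is continuous at $\HH_0$. Hence $\mu(\B)\le1/(q-2)$ for a small enough perturbation. Up to a rescaling of coordinates, $\ker\B$ is spanned by the rows of $\HH$, which have $q$ non-zeros, and the row space of $\B$ is $\ker\HH$.

Let $S$ be a set of points with $1\le|S|\le(t-1)^2$, and let $n_\theta$ be the number of lines of direction $\theta$ that meet $S$. For distinct directions, $n_\theta n_{\theta'}\ge|S|$, so $n_\theta+n_{\theta'}\ge2\sqrt{|S|}$. Averaging over pairs of selected directions shows that the number of kept lines meeting $S$ is at least
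\[
t\sqrt{|S|}-(t-1)=|S|+\big(\sqrt{|S|}-1\big)\big(t-1-\sqrt{|S|}\big)\ge|S| .
\]
By Hall's theorem, any $(t-1)^2$ points can be matched to distinct kept lines through them. The corresponding minor of $\HH$ is a non-zero polynomial in algebraically independent numbers, so it is non-zero. Every non-zero vector of $\ker\HH$ thus has more than $(q-1)^2/4\ge q^2/5$ non-zeros.

For general $b$, take the Kronecker power $\B^{\otimes b}$. Ranks and inner products of atoms multiply, so the atoms have unit norm and the coherence is unchanged. The null space is spanned by tensor products of one null vector of $\B$ with $b-1$ standard basis vectors, hence by vectors with $q$ non-zeros. Finally, a vector in the row space of $\B\otimes\B'$ is a matrix whose columns lie in the row space of $\B$ and whose rows lie in that of $\B'$. The lower bounds on the number of non-zeros therefore multiply, giving $5^{-b}N$.
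\end{proof}

\section{Proof for Generic Dictionaries}\label{app:generic}

Choose integers $t_i\in\{\lfloor d/k\rfloor,\lceil d/k\rceil\}$ with $\sum_{i=1}^kt_i=d$. Call a code \emph{almost feasible} if it satisfies all the constraints, except that one layer $i$ is allowed to have only $\ell_i-1$ zeros. Feasible codes are almost feasible. The following lemma is a dimension count of the kind used for unions of subspaces in \cite{LD,NDEG}.

\begin{lemma}\label{lem:generic}
Under the assumptions of Theorem~\ref{th:generic}, almost all dictionaries have these properties.
\begin{enumerate}
\item[(a)] No non-zero code has at least $\ell_i+t_i$ zeros in every layer $i$.
\item[(b)] A feasible code and an almost feasible code with the same signal are equal.
\end{enumerate}
\end{lemma}

\begin{proof}
Treat the vectors $\gama_0,\dots,\gama_k$, and possibly a second chain $\gama_0',\dots,\gama_k'$, as unknowns. Suppose the vectors in layer $i$ span a space of dimension $\rho_i$. For fixed values of the unknowns, the equations linking consecutive layers are either inconsistent or impose $\sum_{i=1}^km_{i-1}\rho_i$ independent affine conditions on the dictionaries.

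Define the \emph{excess} as the number of free entries of the unknowns minus this number of conditions. By scaling we may require $\|\gama_k\|_2=1$, which removes one dimension. So if the excess is at most zero, the pairs consisting of dictionaries and a solution form a semialgebraic set of smaller dimension than the space of dictionaries. Projection does not increase semialgebraic dimension \cite{BCR}. Hence almost no dictionaries admit a solution. There are finitely many zero patterns and ranks, so we may treat each separately.

Consider one chain with $\gama_k\ne\0$ and $\lambda_i$ prescribed zeros in layer $i$. If none of $\gama_0,\dots,\gama_k$ is zero, the excess is $m_k-\sum_i\lambda_i$. Otherwise, let $a<k$ be the largest index with $\gama_a=\0$. The excess is then
\[
\sum_{i>a}(m_i-\lambda_i-m_{i-1})=d-d_a+\sum_{i>a}(\ell_i-\lambda_i).
\]
For $\lambda_i=\ell_i+t_i$, the first excess is zero and the second is negative. This proves (a). For an almost feasible code, the second excess is at most $d-d_a+1\le0$. Thus no non-zero almost feasible code has signal $\0$.

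For (b), suppose the two codes differ. Their common signal is then non-zero. Let $a<k$ be the largest index with $\gama_a=\gama_a'$. For $i\le a$, the two vectors are equal and non-zero. For $i>a$ they are linearly independent, since proportional vectors with the same non-zero signal are equal. With $\ell_0=0$, the excess is at most
\[
\sum_{i=0}^a(m_i-\ell_i)-\sum_{i=1}^am_{i-1}+2\sum_{i>a}(m_i-\ell_i-m_{i-1})+1
=2d+1-d_a\le0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:generic}]
Take dictionaries as in Lemma~\ref{lem:generic}. By (b), $\M$ is identifiable. Suppose an identifiable model $\M'$ with $j<k$ layers has the same signal set and violates the width bound. Then \eqref{eq:width} holds with $s=\lfloor d/k\rfloor$. In particular, every $t_i\ge5$.

Choose a set $\Lambda_i$ of $\ell_i+t_i$ entries in each layer of $\M$. This is possible because $m_i-\ell_i\ge d_i\ge d$. There are $m_k$ chosen entries in total, so by (a) they form a linear coordinate system $\z$ for the codes of $\M$. Write the signal of the code with coordinates $\z$ as $\A\z$.

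If $\z$ has at most $t_i$ non-zeros in each $\Lambda_i$, this code is feasible, so $\A\z\in\X(\M')$. By Lemma~\ref{lem:lift}, all such supports pass in $\M'$.

Choose $V_i\subseteq\Lambda_i$ of size $2t_i+1$, which is possible because $\ell_i>t_i$. Since $t_i\ge5$, we have $0.9|V_i|\le2t_i$. By Lemma~\ref{lem:split} with $g=2$, some $V_a$ splits. Its larger part contains a passing set $S$ of size $t_a+1$.

By \eqref{eq:pass}, $\A\z\in\X(\M')=\X(\M)$ for every $\z\in\R^S$. The code of $\M$ with coordinates $\z$ is almost feasible, so by (b) it is feasible. When $\z$ has support exactly $S$, layer $a$ has only $\ell_a-1$ zeros inside $\Lambda_a$. It must therefore have another zero outside $\Lambda_a$. There are finitely many entries, so one fixed entry $f\notin\Lambda_a$ of layer $a$ vanishes for all $\z\in\R^S$.

Now let $\z$ be the standard basis vector at some $v\in S$. The corresponding non-zero code vanishes on $(\Lambda_a\setminus\{v\})\cup\{f\}$ and on every other $\Lambda_i$. This contradicts (a).
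\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ASE} A.~Aberdam, J.~Sulam, and M.~Elad, \emph{Multi-layer sparse coding: the holistic way}, SIAM J. Math. Data Sci., 1 (2019); arXiv:1804.09788.
\bibitem{AHPR} B.~Adcock, A.~C. Hansen, C.~Poon, and B.~Roman, \emph{Breaking the coherence barrier: a new theory for compressed sensing}, Forum Math. Sigma, 5 (2017).
\bibitem{Ba} D.~Ba, \emph{Deeply-sparse signal representations}, arXiv:1807.01958.
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998, Section 2.8.
\bibitem{CSS} N.~Cohen, O.~Sharir, and A.~Shashua, \emph{On the expressive power of deep learning: a tensor analysis}, COLT, 2016.
\bibitem{DE} D.~L. Donoho and M.~Elad, \emph{Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization}, Proc. Natl. Acad. Sci. USA, 100 (2003).
\bibitem{DS} D.~L. Donoho and P.~B. Stark, \emph{Uncertainty principles and signal recovery}, SIAM J. Appl. Math., 49 (1989).
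\bibitem{EMR} M.~Elad, P.~Milanfar, and R.~Rubinstein, \emph{Analysis versus synthesis in signal priors}, Inverse Problems, 23 (2007).
\bibitem{ES} R.~Eldan and O.~Shamir, \emph{The power of depth for feedforward neural networks}, COLT, 2016.
\bibitem{HMS} M.~Harel, F.~Mousset, and W.~Samotij, \emph{Upper tails via high moments and entropic stability}, Duke Math. J., 171 (2022).
\bibitem{LFZ} J.~Li, H.~Feng, and D.-X. Zhou, \emph{Convergence analysis for deep sparse coding via convolutional neural networks}, arXiv:2408.05540.
\bibitem{LD} Y.~M. Lu and M.~N. Do, \emph{A theory for sampling signals from a union of subspaces}, IEEE Trans. Signal Process., 56 (2008).
\bibitem{MF} F.~Mat\'u\v{s} and J.~Flusser, \emph{Image representation via a finite Radon transform}, IEEE Trans. Pattern Anal. Mach. Intell., 15 (1993).
\bibitem{MP} M.~Minsky and S.~Papert, \emph{Perceptrons}, MIT Press, 1969.
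\bibitem{NDEG} S.~Nam, M.~E. Davies, M.~Elad, and R.~Gribonval, \emph{The cosparse analysis model and algorithms}, Appl. Comput. Harmon. Anal., 34 (2013).
\bibitem{PRE} V.~Papyan, Y.~Romano, and M.~Elad, \emph{Convolutional neural networks analyzed via convolutional sparse coding}, J. Mach. Learn. Res., 18 (2017).
\bibitem{Saf} I.~Safran, \emph{Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks}, arXiv:2608.23877.
\bibitem{SA} H.~D. Sherali and W.~P. Adams, \emph{A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems}, SIAM J. Discrete Math., 3 (1990).
\bibitem{SABE} J.~Sulam, A.~Aberdam, A.~Beck, and M.~Elad, \emph{On multi-layer basis pursuit, efficient algorithms and convolutional neural networks}, arXiv:1806.00701.
\bibitem{SPRE} J.~Sulam, V.~Papyan, Y.~Romano, and M.~Elad, \emph{Multi-layer convolutional sparse modeling: pursuit and dictionary learning}, arXiv:1708.08705.
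\bibitem{Tel} M.~Telgarsky, \emph{Benefits of depth in neural networks}, COLT, 2016.
\end{thebibliography}

\end{document}
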